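\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\A}{\mathcal A}
\newcommand{\rd}{\mathit{rd}}
\newcommand{\ct}{\mathit{ct}}
\newcommand{\prc}{\mathit{prec}}
\newcommand{\Fin}{\mathit{Fin}}
\newcommand{\Inf}{\mathit{Inf}}
\newcommand{\fold}{\mathit{fold}}
\newcommand{\wt}{\mathit{wt}}
\newcommand{\lt}[1]{\langle #1\rangle}

\begin{document}

\title{The Growth Rates of Completeness Thresholds\\ for Omega-regular Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Growth Rates of Completeness Thresholds}
\institute{}
\maketitle

\begin{abstract}
Bounded model checking and lasso-precise approximations of $\omega$-automata both
concentrate on lassos up to some length. The \emph{completeness threshold} of a
property is the lasso length that suffices to find an execution with that property,
whenever there is one. It is commonly measured against the \emph{recurrence diameter}
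$r$ of the system, the length of its longest loop-free path. Linear, quadratic and
exponential thresholds are known to occur, and nothing lies strictly between linear and
quadratic. The range between quadratic and exponential has remained open.

In this paper we determine all possible growth rates. The threshold of every nonempty
$\omega$-regular property is either $\Theta(r^d)$ for an integer $d\geq1$, or
$2^{\Theta(r)}$. Which case holds, and the degree $d$, can be computed from a B\"uchi
automaton in doubly exponential time. Every degree $d$ is attained by an LTL formula, so
the three known rates are not the only ones. The threshold also bounds the precision that
a lasso-precise underapproximation needs in order to preserve all model checking
verdicts. We show that this bound has the right growth rate whenever the property ignores
two of the atomic propositions.
\end{abstract}

\section{Introduction}\label{sec:intro}

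If a finite-state system has an execution in an $\omega$-regular language, then it has
one that is a lasso, that is, a finite stem followed by a loop. Bounded model
checking~\cite{BCCZ99} uses this fact by searching for counterexamples among the lassos
of length at most $n$. Dimitrova, Finkbeiner and Torfah~\cite{DFT19} apply the same
restriction to the property. Their \emph{$n$-lasso-precise underapproximations} retain
all lassos of length at most $n$, and can be recognized by automata with much simpler
acceptance conditions. In both methods the bound $n$ is chosen by the user, and a bound
that is too small hides errors. One therefore wants to know how large $n$ has to be.

For bounded model checking, the answer is called the \emph{completeness
threshold}~\cite{KS03,CKOS04}. It is at most linear in the number of states of the system,
but that number is usually too large to be of use. The standard alternative is the
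recurrence diameter $r$, which can be exponentially smaller. For a property $\varphi$
describing the erroneous executions, let $\ct_\varphi(r)$ be the worst-case length of a
shortest lasso in $\varphi$, over all systems of recurrence diameter at most $r$. For
example, the threshold of $\Box\Diamond p$ is linear, because a loop-free stem and a
simple cycle suffice.

Kroening, Ouaknine, Strichman, Wahl and Worrell~\cite{KOSWW11} proved that a large class
of LTL formulas has linear thresholds, and found formulas with quadratic and with
exponential ones. Bundala, Ouaknine and Worrell~\cite{BOW12} then proved that for regular
languages of finite words the threshold is either linear or exponential. For
$\omega$-regular languages they proved that it is either linear or \emph{at least}
quadratic. These results suggest a trichotomy into linear, quadratic and exponential
thresholds, and leave open whether it holds.

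We show that the trichotomy fails, and give the complete classification.
\begin{itemize}
\item For every nonempty $\omega$-regular $\varphi$, either $\ct_\varphi(r)=\Theta(r^d)$
for an integer $d\geq1$, or $\ct_\varphi(r)=2^{\Theta(r)}$ (Theorem~\ref{thm:main}).
Rates such as $r^2\log r$, $r^{5/2}$, $r^{\log r}$ and $2^{\sqrt r}$ are impossible.
\item The growth rate can be computed from a B\"uchi automaton for $\varphi$ in doubly
exponential time (Theorem~\ref{thm:compute}).
\item For every $d\geq1$ there is an LTL formula with threshold $\Theta(r^d)$
(Theorem~\ref{thm:degrees}).
\end{itemize}
For approximate automata this means that precision $n=\ct_\varphi(r)$ preserves the
verdict on every system of recurrence diameter at most $r$. If $\varphi$ ignores two of
the atomic propositions, then no smaller growth rate gives this guarantee for all
$n$-lasso-precise underapproximations (Theorem~\ref{thm:precision}).

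The main difficulty is that the threshold is a maximum over arbitrary directed graphs. We
reduce it to systems of nested loops, which can be written as forests. The forests in
which every state is needed for an execution in $\varphi$ form a regular set, so they can
be pumped, and this gives lower bounds. For the matching upper bound we fold a shortest
lasso of an arbitrary system into such a forest. The folding is balanced in such a way
that, unless the threshold is exponential, a constant fraction of the lasso is accounted
for at bounded nesting depth.

\bigskip
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:class} proves the
classification and its effectiveness, and Section~\ref{sec:degrees} constructs the
formulas of each degree. Section~\ref{sec:precision} applies the results to lasso-precise
approximations. Section~\ref{sec:discussion} discusses what remains open.

\paragraph{\bf Related Work.}
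The closest work is~\cite{KOSWW11,BOW12}. Besides the results mentioned above,
\cite{BOW12} shows that linearity of the threshold is PSPACE-complete for properties given
as automata. The lower bounds in both papers use systems in which a path is forced through
many attached loops, and our systems of nested loops follow that idea. Thresholds for
general LTL were given in~\cite{CKOS04} in terms of the product of the system with an
automaton. Here, as in~\cite{KOSWW11,BOW12}, the parameter depends on the system alone.

Alternatives between polynomial growth of integer degree and exponential growth are
classical for quantities defined by finite-state devices on trees. They go back to Aho
and Ullman~\cite{AU71}; see~\cite{GLN26} for recent results and a survey. Our two pumping
lemmas are of this kind. What is new is the reduction from arbitrary systems to trees
without a loss in the degree. The summaries that we attach to forests are built from
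B\"uchi's transition profiles~\cite{Buchi62}, and are composed as in forest
algebras~\cite{BW08}. The use of ordered automaton states to shorten a cycle, in
Section~\ref{sec:degrees}, is familiar from positional determinacy~\cite{Kop06}.

The work in~\cite{DFT19} studies the size of approximating automata as a function of a
given precision $n$. We study which $n$ is needed.

\section{Preliminaries}\label{sec:prelim}

\paragraph*{Properties and Approximations.}
A \emph{property} over a finite alphabet $\Sigma$ is a set
$\varphi\subseteq\Sigma^\omega$. We write $L_n(\varphi)$ for the set of words in
$\varphi$ of the form $uv^\omega$ with $v$ nonempty and $|uv|\leq n$.
Following~\cite{DFT19}, $\varphi'$ is an \emph{$n$-lasso-precise underapproximation} of
$\varphi$, written $\varphi'\subseteq_n\varphi$, if
$L_n(\varphi)\subseteq\varphi'\subseteq\varphi$. We identify an LTL formula with its set
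of models.

\paragraph*{B\"uchi Automata.}
A \emph{B\"uchi automaton} $\A=(Q,Q_0,\delta,F)$ has a finite set of states $Q$, initial
states $Q_0$, a transition function $\delta:Q\times\Sigma\to2^Q$ and accepting states $F$.
Its language $L(\A)$ consists of the words that have a run from $Q_0$ with infinitely many
visits to $F$. These languages are the \emph{$\omega$-regular} properties.

\paragraph*{Systems and Thresholds.}
A \emph{system} (Kripke structure) $M$ is a finite directed graph with a set of initial
states and a labeling $\lambda$ of the states by letters of $\Sigma$. The \emph{length} of
a path is its number of positions, and its \emph{trace} is its sequence of labels. A path
is \emph{simple} if no state repeats. A \emph{cycle} is a nonempty finite path, not
necessarily simple, whose last state has an edge to its first. The \emph{recurrence
diameter} $\rd(M)$ is the maximal length of a simple path, starting in any state.

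A \emph{witness} for $\varphi$ is an infinite path from an initial state whose trace is in
$\varphi$. A witness $\pi\rho^\omega$ is a \emph{lasso witness of length} $|\pi\rho|$. Let
$\ct(M,\varphi)$ be the least length of a lasso witness, or $0$ if there is none. The
\emph{completeness threshold} of $\varphi$ is
\[
\ct_\varphi(r)=\sup\{\ct(M,\varphi)\mid\rd(M)\leq r\}.
\]
In model checking, $\varphi$ is the negated specification. The constants in all asymptotic
statements may depend on $\varphi$. We allow states without successors. This does not
affect $\ct_\varphi$, since deleting the states that lie on no infinite path from an
initial state preserves the witnesses and does not increase $\rd(M)$.

We need three elementary facts (cf.~\cite{KOSWW11,BOW12}). A \emph{block} is a nonempty
finite path that begins and ends in the same state. A single state is a block.

\begin{lemma}\label{lem:blocks}
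Every finite path of $M$ is a concatenation of at most $\rd(M)$ blocks.
\end{lemma}
\begin{proof}
Let the first block extend to the last occurrence of the first state, and continue in the
same way with the rest. The first states of the blocks form a simple path.\qed
\end{proof}

\begin{lemma}\label{lem:product}
Let $\A$ be a B\"uchi automaton with $k$ states. If $M$ has a witness for $L(\A)$, then it
has a lasso witness $\pi\rho^\omega$ such that each state occurs at most $k$ times in
$\pi\rho$.
\end{lemma}
\begin{proof}
The product graph has an edge $(s,q)\to(s',q')$ if $s\to s'$ and
$q'\in\delta(q,\lambda(s))$. Some vertex $(s,q)$ with $q\in F$ is reachable from an
initial vertex and lies on a simple cycle. Together with a shortest path from an initial
vertex to it, this cycle forms a lasso with pairwise distinct vertices. Project this lasso
to $M$.\qed
\end{proof}

The same proof, applied to the states of a shortest lasso witness, shows that measuring
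lassos in the product changes the threshold by a factor of at most $k$.

\begin{lemma}\label{lem:range}
If $\varphi\neq\emptyset$ is the language of a B\"uchi automaton with $k$ states, then
$\ct_\varphi(r)=\Omega(r)$ and $\ct_\varphi(r)\leq(2k)^r$.
\end{lemma}
\begin{proof}
Take $uv^\omega\in\varphi$. The system consisting of a stem labeled $u$ and a simple cycle
labeled $v^m$ has $\ct(M,\varphi)=\rd(M)=|u|+m|v|$. This gives the lower bound.

For the upper bound, consider a finite path $\alpha$ in which each state occurs at most
$k$ times. Suppose that the simple paths that start in its first state $s$ and use only
states of $\alpha$ have length at most $h$. We claim $|\alpha|\leq(2k)^h$. Removing the
occurrences of $s$ leaves at most $k$ nonempty segments, and none if $h=1$. Each segment
avoids $s$ and starts in a successor of $s$, so it satisfies the hypothesis with $h-1$. By
induction, $|\alpha|\leq k+k(2k)^{h-1}\leq(2k)^h$. Now apply
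Lemma~\ref{lem:product}.\qed
\end{proof}

\section{Completeness Thresholds of Omega-regular Properties}\label{sec:class}

This section proves the following theorem.

\begin{theorem}[Classification of thresholds]\label{thm:main}
For every nonempty $\omega$-regular property $\varphi$, either
$\ct_\varphi(r)=\Theta(r^d)$ for some integer $d\geq1$, or
$\ct_\varphi(r)=2^{\Theta(r)}$.
\end{theorem}

Throughout the section, $\A=(Q,Q_0,\delta,F)$ is a B\"uchi automaton with $k$ states and
$\varphi=L(\A)\neq\emptyset$.

\subsection{Systems of Nested Loops}

We use finite ordered trees with labels in $\Sigma\cup\{\bot\}$. A \emph{forest} is a
nonempty sequence of trees. A \emph{tree} is a leaf $a$, or has the form $a(f)$ for a
label $a$ and a forest $f$. The roots of a forest count as siblings, and they form its
first \emph{level}. The \emph{height} of a forest is its number of levels, and its
\emph{width} is the size of its largest group of siblings. Its \emph{size} $\|f\|$ is the
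number of nodes not labeled $\bot$. A forest is \emph{live} if its size is positive, and a
node is live if its subtree is.

For a node $x$, let $\mathit{next}(x)$ be its next sibling, or its parent if $x$ is a last
child. For the last root it is undefined.

\begin{definition}[The system of a forest]
The system $M(f)$ is obtained as follows. Take the nodes of $f$ as states, with the first
root as the initial state. Give each node $x$ an edge to its first child and an edge to
$\mathit{next}(x)$, where these exist. Finally, delete all nodes labeled $\bot$.
\end{definition}

Thus the children of a node form a loop attached to that node.

\begin{lemma}\label{lem:rd}
If $f$ has height at most $h$ and width at most $w$, then $\rd(M(f))\leq2hw$.
\end{lemma}
\begin{proof}
Each edge leads down, sideways or up. A downward edge, followed by sideways edges and an
upward edge, returns to its starting node. Hence a simple path takes all its upward edges
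before all its downward edges. It therefore consists of fewer than $2h$ stretches of
siblings, each with at most $w$ nodes.\qed
\end{proof}

For a node $x$ not labeled $\bot$, let $f-x$ be $f$ with $x$ relabeled by $\bot$.

\begin{definition}[Tight forest]
A forest $f$ is \emph{tight} if $M(f)$ has a witness for $\varphi$ and none of the systems
$M(f-x)$ has one.
\end{definition}

In a tight forest every witness visits every state. Consequently,
\begin{equation}\label{eq:tight}
\ct(M(f),\varphi)\geq\|f\|\qquad\text{for every tight forest }f.
\end{equation}

We next show that tightness depends only on a finite summary of the forest. Let $\Fin(f)$
be the set of traces of the finite paths of $M(f)$ from the first root to the last root.
Let $\Inf(f)$ be the set of traces of the infinite paths from the first root. Reading a
label $a\in\Sigma$ as the language $\{a\}$, and $\bot$ as the empty language, we have
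\begin{align*}
\Fin(a)&=a, & \Inf(a)&=\emptyset,\\
\Fin(fg)&=\Fin(f)\,\Fin(g), & \Inf(fg)&=\Inf(f)\cup\Fin(f)\,\Inf(g),\\
\Fin(a(f))&=X^*a, & \Inf(a(f))&=X^\omega\cup X^*a\,\Inf(f),
\end{align*}
where $X=a\,\Fin(f)$. The \emph{profile} $\beta(f)=(R,R_F,I)$ consists of:
\begin{itemize}
\item the set $R$ of pairs $(p,q)$ such that $\A$ has a run from $p$ to $q$ on some word of
$\Fin(f)$;
\item the set $R_F$ of pairs for which some such run visits $F$;
\item the set $I$ of states from which $\A$ accepts some word of $\Inf(f)$.
\end{itemize}
By the equations above, $\beta(fg)$ can be computed from $\beta(f)$ and $\beta(g)$, and
$\beta(a(f))$ from $a$ and $\beta(f)$. For the term $X^\omega$, note that $\A$ accepts a
word of $X^\omega$ from $p$ exactly if there is an infinite sequence of $X$-steps from
$p$, infinitely many of which can visit $F$. The system $M(f)$ has a witness exactly if
$I\cap Q_0\neq\emptyset$.

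The \emph{type} of a forest $f$ is
\[
\tau(f)=\bigl(\beta(f),\ \{\beta(f-x)\mid x\text{ is a node of $f$ not labeled }\bot\}\bigr),
\]
and the type of a node is the type of its subtree. There are at most $b=2^{2k^2+k}$
profiles, and hence at most
\[
H=b\cdot2^b
\]
types. The constant $H$ is fixed from now on.

\begin{lemma}\label{lem:types}
The type of a forest determines whether it is live and whether it is tight. Moreover,
$\tau(fg)$ can be computed from $\tau(f)$ and $\tau(g)$, and $\tau(a(f))$ from $a$ and
$\tau(f)$.
\end{lemma}
\begin{proof}
The first statement follows from the definitions. Relabeling one node of $fg$ gives
$(f-x)g$ or $f(g-x)$. Relabeling one node of $a(f)$ gives $a(f-x)$ or, if $a\neq\bot$, the
tree $\bot(f)$. The profiles of all these forests are determined by the given data.\qed
\end{proof}

In particular, a tight forest stays tight when a sequence of consecutive sibling subtrees
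is replaced by a forest of the same type.

\subsection{Lower Bounds from Tight Forests}

A tight forest can be enlarged in two ways. The first increases its height and keeps its
width.

\begin{definition}[Expanding automaton]
The automaton $\A$ is \emph{expanding} if some tight forest has a live node $x$ with two
different children whose subtrees each contain a node of the same type as $x$.
\end{definition}

\begin{lemma}\label{lem:exp}
If $\A$ is expanding, then $\ct_\varphi(r)=2^{\Omega(r)}$.
\end{lemma}
\begin{proof}
Let the forest in the definition have height $h$ and width $w$. Write the subtree of $x$
as $T_0=C[T,T']$, where $T$ and $T'$ are disjoint proper subtrees of type $\tau(T_0)$. Put
$T_{i+1}=C[T_i,T_i]$. Then $T_i$ has type $\tau(T_0)$ and size at least $2^i$. Replacing
$T_0$ by $T_i$ gives a tight forest of height at most $(i+2)h$ and width at most $w$. By
Lemma~\ref{lem:rd} and~\eqref{eq:tight}, $\ct_\varphi(2(i+2)hw)\geq2^i$.\qed
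\end{proof}

The second way increases the width and keeps the height. The following number counts on
how many nested levels this can be done.

\begin{definition}[Degree]
A live tree whose root has no live child has degree $0$. If $f$ is live, then $a(f)$ has
the degree of $f$. For a live forest, let $e$ be the largest degree of its live trees. The
forest has degree $e+1$ if more than $H$ of its live trees have degree $e$, and degree $e$
otherwise.
\end{definition}

\begin{lemma}\label{lem:poly}
If there is a tight forest of degree $d$, then $\ct_\varphi(r)=\Omega(r^d)$.
\end{lemma}
\begin{proof}
Fix $m\geq1$. We show by induction on the height that every live forest $f$ of height $h$,
width $w$ and degree $d$ can be replaced by a forest of the same type that has height at
most $h$, width at most $mw$ and size at least $m^d$.

First apply the induction hypothesis below each root that has a live child. Afterwards,
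each live tree of $f$ that had degree $j$ has size at least $m^j$. Let $e$ be the largest
of these degrees. If $d=e$, we are done. Otherwise $d=e+1$, and more than $H$ prefixes of
the sequence of trees end in a tree that had degree $e$. Two of these prefixes have the
same type. The forest is therefore of the form $g_1g_2g_3$, with $g_3$ possibly absent,
where $\tau(g_1g_2)=\tau(g_1)$ and $\|g_2\|\geq m^e$. The forest $g_1g_2^mg_3$ is as
required.

If $f$ is tight, so is the new forest. Lemma~\ref{lem:rd} and~\eqref{eq:tight} give
$\ct_\varphi(2hwm)\geq m^d$ for all $m$.\qed
\end{proof}

Conversely, the degree limits the number of nodes on any fixed number of levels.

\begin{lemma}\label{lem:count}
A live forest of degree at most $d$ and width at most $w$ has at most $(2H+2)^hw^d$ live
nodes on its first $h$ levels.
\end{lemma}
\begin{proof}
Put $c=2H+2$ and use induction on $h$, the case $h=0$ being trivial. A live tree of degree
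at most $e$ and width at most $w$ has at most $1+c^{h-1}w^e\leq2c^{h-1}w^e$ live nodes on
its first $h$ levels. The forest has at most $H$ live trees of degree $d$. It has at most
$w$ further live trees, all of degree at most $d-1$, and none if $d=0$. The total is at
most $2Hc^{h-1}w^d+2c^{h-1}w^d=c^hw^d$.\qed
\end{proof}

\subsection{Upper Bounds by Folding a Shortest Lasso}

We now pass from arbitrary systems to forests. An \emph{antichain} is a set of nodes none
of which is a proper ancestor of another.

\begin{lemma}[Balanced folding]\label{lem:fold}
Let $\rd(M)\leq r$, let $N=\ct(M,\varphi)>0$, and let $m\geq2$ be an integer. Then there
is a tight forest $g$ of width at most $2mr+1$ and size at least $N/k$, with nonnegative
weights $\wt$ on its nodes, such that:
\begin{enumerate}
\item[(a)] every node $x$ has at most $\wt(x)$ proper descendants;
\item[(b)] if $y$ is a child of $x$, then $\wt(y)\leq\wt(x)/m$;
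\item[(c)] every antichain has total weight at most $N$.
\end{enumerate}
\end{lemma}

\paragraph*{Idea \& Construction.}
Each block of a path becomes a loop of the forest. We cut the path into $m$ pieces before
looking for blocks, so that every loop is shorter than the enclosing one by a factor of
$m$.

For a nonempty finite path $\alpha$ of $M$ we define a forest $\fold(\alpha)$ whose nodes
carry states of $M$. Cut $\alpha$ into at most $m$ pieces of length at most
$\lceil|\alpha|/m\rceil$. By Lemma~\ref{lem:blocks}, cut each piece into at most $r$
blocks. Then translate the blocks, in order:
\begin{itemize}
\item a block $s$ becomes a leaf $s$ of weight $0$;
\item a block $ss$ becomes two such leaves;
\item a block $s\alpha's$ with $\alpha'$ nonempty becomes the tree $s(\fold(\alpha'))$,
whose root has weight $|\alpha'|$.
\end{itemize}
In the last case $|\alpha'|\leq\lceil|\alpha|/m\rceil-2<|\alpha|/m$, so the recursion
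terminates.

Let $\pi\rho^\omega$ be a lasso witness of length $N$, and let $s$ be the first state of
$\rho$. If $|\rho|>1$, write $\rho=s\rho'$, and otherwise put $\rho'=s$. In both cases
$\rho^\omega=(s\rho')^\omega$. Define
\[
f=\fold(\pi)\ \ s(\fold(\rho')),
\]
omitting $\fold(\pi)$ if $\pi$ is empty. The last root gets weight $|\rho'|$. Each node is
labeled with the letter of the state that it carries.

\begin{proof}
The width of $f$ is at most $2mr+1$. The forest $\fold(\alpha)$ has at most $|\alpha|$
nodes, which gives (a), and (b) was noted in the construction. The roots of
$\fold(\alpha)$ have total weight at most $|\alpha|$. Hence the children of a node
together weigh at most as much as the node itself, and the roots of $f$ together weigh at
most $|\pi|+|\rho'|\leq N$. This gives (c).

By induction, the first and last roots of $\fold(\alpha)$ carry the first and last states
of $\alpha$, and the trace of $\alpha$ is in $\Fin(\fold(\alpha))$. It follows that the
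trace of $\pi\rho^\omega$ is in $\Inf(f)$, so $M(f)$ has a witness. It also follows that
the map sending each node to the state it carries preserves edges, labels and the initial
state. This map sends lasso witnesses of $M(f)$ to lasso witnesses of $M$ of the same
length.

Relabel nodes of $f$ by $\bot$, one at a time, as long as a witness remains. The result is
a tight forest $g$ with the same shape and weights. By Lemma~\ref{lem:product}, $M(g)$ has
a lasso witness of length at most $k\|g\|$. Its image in $M$ shows that
$N\leq k\|g\|$.\qed
\end{proof}

The height of $g$ is not bounded by a constant, so Lemma~\ref{lem:count} does not yet
bound its size. The next proof shows that, if $\A$ is not expanding, the deep levels of
$g$ can be neglected.

\begin{lemma}\label{lem:upper}
Suppose that $\A$ is not expanding. Then the degrees of tight forests have a maximum
$D\leq H$, and
\[
\ct_\varphi(r)\leq2k\,(2H+2)^{H+1}\,(4kHr+1)^D .
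\]
\end{lemma}
\begin{proof}
Tight forests exist, by Lemma~\ref{lem:fold} and $\varphi\neq\emptyset$. In a tight
forest, let the \emph{rank} of a live node be the number of different types of live nodes
in its subtree. Ranks lie in $\{1,\dots,H\}$ and do not increase from parent to child.
Call a live node \emph{heavy} if it has a parent of the same rank. The subtree of a heavy
node contains the same live types as the subtree of its parent, and so it contains the
type of the parent. Since $\A$ is not expanding, \emph{every node has at most one heavy
child}.

By induction, the subtree of a live node of rank $i$ has degree at most $i-1$. Indeed, its
degree exceeds the largest degree $e$ among its live children only if at least two
children have degree $e$. One of them is not heavy, so $e\leq i-2$. Thus every tight
forest has degree at most $H$, and $D$ exists.

Now let $\rd(M)\leq r$ and $N=\ct(M,\varphi)>0$. Let $g$ be the forest given by
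Lemma~\ref{lem:fold} for $m=2kH$. Call a node of $g$ \emph{deep} if it has a heavy proper
ancestor. We bound the number of deep nodes.

Let $X_i$ be the set of live nodes of rank $i$ that are not heavy. This is an antichain,
because a node of rank $i$ with a proper ancestor of rank $i$ is heavy. The topmost heavy
ancestor of a deep node is the unique heavy child of a node in some $X_i$. By (a), (b)
and (c), the number of deep nodes is therefore at most
\[
\sum_{i=1}^H\ \sum_{x\in X_i}\frac{\wt(x)}m\ \leq\ \frac{HN}m\ =\ \frac N{2k}.
\]
As $\|g\|\geq N/k$, at least $N/(2k)$ live nodes are not deep. The ranks of the proper
ancestors of such a node decrease strictly along its branch, so the node lies on one of
the first $H+1$ levels. The forest $g$ has degree at most $D$ and width at most $4kHr+1$.
Lemma~\ref{lem:count} gives $N/(2k)\leq(2H+2)^{H+1}(4kHr+1)^D$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
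If $\A$ is expanding, then $\ct_\varphi(r)=2^{\Theta(r)}$ by Lemmas~\ref{lem:exp}
and~\ref{lem:range}. Otherwise $\ct_\varphi(r)=\Theta(r^D)$ by Lemmas~\ref{lem:poly}
and~\ref{lem:upper}, and $D\geq1$ by Lemma~\ref{lem:range}.\qed
\end{proof}

\subsection{Computing the Growth Rate}

\begin{theorem}[Computing the threshold]\label{thm:compute}
Given a B\"uchi automaton $\A$ with nonempty language, one can decide in doubly
exponential time whether the threshold of $L(\A)$ is polynomial, and if so compute its
degree.
\end{theorem}
\begin{proof}
We have to decide whether $\A$ is expanding, and otherwise to compute $D$. In both cases
we extend the type by finitely many values that can be updated under the operations
$f,g\mapsto fg$ and $f\mapsto a(f)$. The extended types that occur are then found by
starting from the leaves and closing under these operations.

For the first question, try each live type $\sigma$. Record how many trees of the forest
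contain a node of type $\sigma$, counting up to $2$. Record also a flag, which says
whether some node of type $\sigma$ has two children whose subtrees contain such a node.
The automaton is expanding exactly if, for some $\sigma$, a tight type occurs with the
flag set.

For the second question, record for each live forest the largest degree $e$ of its trees
and the number of trees of degree $e$, counting up to $H+1$. These values determine the
degree of the forest. Values with $e>H$ are discarded, since by Lemma~\ref{lem:upper} they
do not occur inside tight forests. Then $D$ is the largest degree that occurs with a tight
type.

Both computations take time polynomial in $H$ and in the size of $\A$.\qed
\end{proof}

\section{Formulas with Thresholds of Every Degree}\label{sec:degrees}

Theorem~\ref{thm:main} would still be consistent with a trichotomy if the degree were
always $1$ or $2$. We now show that it can be any positive integer.

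\begin{theorem}[Every degree occurs]\label{thm:degrees}
For every $d\geq1$ there is an LTL formula $\varphi_d$ with
$\ct_{\varphi_d}(r)=\Theta(r^d)$.
\end{theorem}

\paragraph*{Idea \& Construction.}
It is easy to force a witness through $d$ levels of nested loops. The difficulty is to
prevent other systems from using the same constraint to force more levels. We use two
devices. First, a system with a cycle of the wrong shape gets a short witness. Second, a
loop may be traversed several times in a row, and only the last traversal has to enter the
inner loops. The second device will allow us to shorten witnesses in arbitrary systems.

The alphabet is $\{0,\dots,2d\}$, and $\lt a$ states that the current letter is $a$. Any
surjection from the valuations of a set of propositions onto the alphabet makes $\lt a$ a
Boolean formula, without changing the threshold. Let
$\varphi_d=\mathit{jump}\vee\mathit{stuck}\vee\mathit{tour}$, where
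\begin{align*}
\mathit{jump}&=\Diamond\bigvee_{|a-b|\neq1}\bigl(\lt a\wedge\bigcirc\lt b\bigr),\\
\mathit{stuck}&=\bigvee_{i=1}^d\bigl(\Box\Diamond\lt{2i-1}\wedge\Diamond\Box\neg\lt{2i-2}\bigr),\\
\mathit{tour}&=\Box\Diamond\lt0\ \wedge\ \Diamond\Box\bigwedge_{i=1}^{d-1}
 \Bigl(\bigl(\lt{2i-1}\wedge\bigcirc\lt{2i}\bigr)\rightarrow\bigvee_{l=1}^i\mathit{up}_l\Bigr),\\
\mathit{up}_l&=\bigl(\neg\lt{2l}\bigr)\ \mathcal U\ \bigl(\lt{2l}\wedge\bigcirc\lt{2l+1}\bigr).
\end{align*}

\begin{proof}
We first restate $\mathit{tour}$. Consider a word $a_0a_1\dots$ in which consecutive
letters differ by exactly one and $0$ occurs infinitely often. Let $B(t)$ be the set of
all $l\geq1$ with $2l\leq a_t$ such that the first occurrence of $2l$ at or after position
$t$ is followed by $2l+1$. This occurrence comes before the next $0$, so $B(t)$ depends
only on the letters from $t$ up to the next $0$. Call a position $t\geq1$ \emph{checked}
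if $a_{t-1}=2i-1$ and $a_t=2i$ for some $1\leq i<d$. The word satisfies $\mathit{tour}$
exactly if $B(t)\neq\emptyset$ at all but finitely many checked positions.

\medskip\noindent\emph{Lower bound.}
Fix $m\geq1$. Let $T_d$ be a leaf labeled $2d$. For $i=d-1,\dots,0$, let $T_i$ have a root
labeled $2i$ with $2m+1$ children. These are alternately leaves labeled $2i+1$ and copies
of $T_{i+1}$, beginning and ending with a leaf labeled $2i+1$. By Lemma~\ref{lem:rd},
$\rd(M(T_0))\leq2(d+1)(2m+1)$.

Every edge of $M(T_0)$ changes the label by one. Every cycle through a node labeled $2i+1$
passes through its parent, which is labeled $2i$. So no trace satisfies $\mathit{jump}$ or
$\mathit{stuck}$. The repeated depth-first traversal satisfies $\mathit{tour}$, and hence
a witness exists.

Take any witness, and disregard an initial part so that $B$ is nonempty at all remaining
checked positions. A \emph{round at} a node $x$ is a part of the witness that moves from
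$x$ to its first child and ends at the next visit to $x$. We prove the following for
$i=d-1,\dots,0$.
\begin{quote}
If a round at a node $x$ labeled $2i$ ends at a position $t$ with $B(t)=\emptyset$, then
it visits all descendants of $x$.
\end{quote}
The round visits all children of $x$, which settles the case $i=d-1$. Let $i<d-1$, and let
$y$ be a child labeled $2i+2$. Let $p\leq q$ be the first and last positions of the round
at $y$. Then $p$ is checked, and $a_{q+1}=2i+1$. The latter gives $i+1\notin B(q)$. For
$1\leq l\leq i$, the letter $2l$ does not occur at positions $q,\dots,t-1$, so
$l\notin B(t)$ implies $l\notin B(q)$. Hence $B(q)=\emptyset$. Since $B(p)\neq\emptyset$,
we have $p<q$, and so a round at $y$ ends at $q$. By induction it visits all descendants
of $y$. This proves the statement.

The witness returns to the root infinitely often, and $B$ is empty there. Consequently,
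\begin{equation}\label{eq:rounds}
\text{all but finitely many rounds at the root visit every node of }T_0.
\end{equation}
There are more than $m^d$ nodes, so $\ct_{\varphi_d}(r)=\Omega(r^d)$.

\medskip\noindent\emph{Upper bound.}
Let $M$ have a witness and $\rd(M)\leq r$. We may assume that every state lies on an
infinite path from an initial state. If some edge does not change the label by exactly
one, then there is a lasso witness for $\mathit{jump}$ of length at most $2r$. If some
cycle contains a label $2i-1$ but not the label $2i-2$, then so does a simple cycle, and
there is a lasso witness for $\mathit{stuck}$ of length at most $2r$. We may therefore
assume:
\begin{itemize}
\item[$(*)$] Every edge changes the label by one, and every cycle that contains a label
$2i-1$ also contains the label $2i-2$.
\end{itemize}
Call a cycle $\rho$ \emph{good} if the trace of $\rho^\omega$ satisfies $\mathit{tour}$. By
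$(*)$, the loop of any lasso witness is good. Let $\rho=s_0\dots s_{N-1}$ be a shortest
good cycle. Since $\mathit{tour}$ is not affected by finite prefixes, we have
$\ct(M,\varphi_d)\leq r+N$, and we may rotate $\rho$ so that $s_0$ is labeled $0$. Extend
$s_t$ periodically and put $a_t=\lambda(s_t)$.

Let $\mu(t)=\min B(t)$, where $\min\emptyset=\infty$. This function has period $N$, so it
is finite at every checked position. The definition of $B$ gives
\[
\mu(t)=\begin{cases}
\infty&\text{if }a_t=0,\\
\mu(t+1)&\text{if }a_{t+1}=a_t-1,\\
\min\{l,\mu(t+1)\}&\text{if }a_t=2l>0\text{ and }a_{t+1}=2l+1,\\
\mu(t+1)&\text{if }a_t=2l-1,\ a_{t+1}=2l\text{ and }\mu(t+1)<l,\\
\infty&\text{if }a_t=2l-1,\ a_{t+1}=2l\text{ and }\mu(t+1)\geq l.
\end{cases}
\]
For fixed letters $a_t$ and $a_{t+1}$, the value $\mu(t)$ is thus a nondecreasing function
of $\mu(t+1)$.

\smallskip\noindent\emph{Claim 1. Let $p<q$, $s_p=s_q$ and $\mu(p)\leq\mu(q)$. If the
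cycle $s_p\dots s_{q-1}$ contains the label $0$, then it is good.}

Number the positions of $(a_p\dots a_{q-1})^\omega$ starting from $p$, and let $\mu'$ be
the function defined like $\mu$ for this word. The two words agree at positions
$p,\dots,q$. These include a $0$, so $\mu'(p)=\mu(p)$. By periodicity,
$\mu'(q)=\mu'(p)\leq\mu(q)$. Monotonicity now gives $\mu'(t)\leq\mu(t)$ for
$p\leq t\leq q$. The positions $p+1,\dots,q$ form a full period of the new word, and the
same ones are checked in both words. So $\mu'$ is finite at all checked positions, which
proves the claim.

\smallskip\noindent\emph{Claim 2. If $0\leq p<q<N$ and $s_p=s_q$, then $\mu(p)<\mu(q)$,
and none of $a_p,\dots,a_q$ is $0$.}

The cycles $s_p\dots s_{q-1}$ and $s_q\dots s_{N+p-1}$ are both shorter than $\rho$, so
neither is good. The second contains the label $0$, at position $N$ if $p>0$ and at
position $q$ if $p=0$. Claim~1 therefore forces $\mu(q)>\mu(N+p)=\mu(p)$. By Claim~1
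again, the first cycle does not contain the label $0$. This proves the claim.

\smallskip
For a letter $a$, let $\ell_a$ be the maximal length of a segment of $s_0\dots s_{N-1}$
whose labels are all at least $a$. Put $\ell_a=1$ if there is no such nonempty segment. By
$(*)$, $\ell_{2d}=1$. We show that
\[
N\leq r\,\ell_2,\qquad
\ell_{2i+1}\leq r\,\ell_{2i+2},\qquad
\ell_{2i}\leq r+\ell_{2i+1}+1\qquad(1\leq i<d).
\]
For the first inequality, cut $s_0\dots s_{N-1}$ into at most $r$ blocks. A block of length
greater than one runs around a cycle. It avoids the label $0$ by Claim~2, and hence the
label $1$ by $(*)$. So every block has length at most $\ell_2$.

For the second, cut a segment with labels at least $2i+1$ into at most $r$ blocks. A block
of length greater than one avoids the label $2i$, and hence the label $2i+1$ by $(*)$.

For the third, let positions $p,\dots,q$ have labels at least $2i$. Let $c$ be the last of
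the positions $p,\dots,q-1$ that is labeled $2i$, or $c=p-1$ if there is none. Then
$q-c\leq\ell_{2i+1}+1$. For $p\leq t\leq c$ we have $i\in B(t)$, because the next
occurrence of $2i$ lies before $q$ and must be followed by $2i+1$. For $l<i$, the next
occurrence of $2l$ lies beyond $q$, so whether $l\in B(t)$ does not depend on $t$. Thus
$\mu$ is constant on $p,\dots,c$. By Claim~2 no state repeats at these positions, so there
are at most $r$ of them.

The last two inequalities give $\ell_{2i}\leq3r\,\ell_{2i+2}$. Hence $N\leq r(3r)^{d-1}$,
and $\ct_{\varphi_d}(r)\leq(3r)^d$.\qed
\end{proof}

Exponential thresholds are attained by LTL formulas as well~\cite{KOSWW11}. Every growth
rate permitted by Theorem~\ref{thm:main} therefore occurs already for LTL.

\section{Choosing the Precision of an Approximation}\label{sec:precision}

We return to approximate automata. Let $\prc_\varphi(r)$ be the least $n$ with the
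following guarantee: for every $\varphi'\subseteq_n\varphi$, a system with $\rd(M)\leq r$
has a witness for $\varphi'$ exactly if it has one for $\varphi$. The smallest such
$\varphi'$ is $L_n(\varphi)$. So the guarantee says that each of these systems that has a
trace in $\varphi$ has a trace in $L_n(\varphi)$.

The trace of a lasso witness of length $n$ is in $L_n(\varphi)$. For $\omega$-regular
$\varphi$ we therefore have $\prc_\varphi(r)\leq\ct_\varphi(r)$. The two quantities can
differ, because a trace can become periodic earlier than its path. For instance, the
property $\{a^\omega\}$ needs precision $1$ and has a linear threshold. The next theorem
gives two cases in which the growth rates agree. We say that $\varphi$ \emph{ignores two
propositions} if $\Sigma=\Sigma'\times\{0,1\}^2$ and membership in $\varphi$ depends only
on the $\Sigma'$-components.

\begin{theorem}[Required precision]\label{thm:precision}
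Let $\varphi$ be a nonempty $\omega$-regular property that ignores two propositions, or one
of the formulas of Theorem~\ref{thm:degrees}. If $\ct_\varphi(r)=\Theta(r^d)$, then
$\prc_\varphi(r)=\Theta(r^d)$. If $\ct_\varphi(r)=2^{\Theta(r)}$, then
$\prc_\varphi(r)=2^{\Theta(r)}$.
\end{theorem}
\begin{proof}
Only the lower bounds remain to be shown. For $\varphi_d$, let $uv^\omega$ be the trace of
a witness in $M(T_0)$. The word $v$ contains a $0$, and by~\eqref{eq:rounds} consecutive
occurrences of $0$ are eventually at least $m^d$ positions apart. Hence $|v|\geq m^d$.

Now let $\varphi$ ignore two propositions. The lower bounds of Theorem~\ref{thm:main} are
attained by tight forests, through~\eqref{eq:tight}. Let $f$ be tight. Changing the two
ignored bits in the labels affects neither the recurrence diameter nor the witnesses of
$M(f)$. It suffices to choose these bits so that $M(f)$ has no trace in $L_n(\varphi)$,
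where $n$ is the largest integer below $\|f\|/\log_2(2|\Sigma|)$.

Assign the first bit level by level, giving the first child of each node $x$ the value
opposite to that of $\mathit{next}(x)$, where both exist. The successors of a state then
have different first bits. So for each infinite word there is at most one path from the
initial state whose first bits agree with it.

Choose the second bits independently and uniformly at random, and fix a word of
$L_n(\varphi)$. It can only be the trace of the path just described, and only if that path
is a witness. In that case the path visits all $\|f\|$ states, so the second bits agree
with probability at most $2^{-\|f\|}$. Every lasso of length at most $n$ can be unrolled
to length exactly $n$, and hence
\[
|L_n(\varphi)|\leq n|\Sigma|^n\leq(2|\Sigma|)^n<2^{\|f\|}.
\]
By the union bound, for some choice of the bits no trace is in $L_n(\varphi)$.\qed
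\end{proof}

By~\cite[Theorem~3]{DFT19}, the language of a B\"uchi automaton with $k$ states has an
$n$-lasso-precise underapproximation that is recognized by a nondeterministic safety
automaton with $O(nk^2)$ states. A property with a threshold of degree $d$ can thus be
underapproximated by such an automaton with $O(r^d)$ states, without changing the verdict
on any system of recurrence diameter at most $r$. A sufficient precision can be computed
from Theorem~\ref{thm:compute} and Lemma~\ref{lem:upper}.

\section{Discussion}\label{sec:discussion}

The lasso length that a nonempty $\omega$-regular property requires grows like one of
\[
r,\quad r^2,\quad r^3,\quad\dots,\quad2^{\Theta(r)}.
\]
Each of these rates occurs, and the rate of a given property is computable. The proof also
identifies the worst cases: for every property, the rate is attained on systems of nested
loops, and in the polynomial case bounded nesting depth is enough.

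Several questions remain. Our algorithm takes doubly exponential time, whereas linearity
is PSPACE-complete~\cite{BOW12}, and we do not know the exact complexity of computing the
degree. The constant in Lemma~\ref{lem:upper} is far too large for direct use in a model
checker, although for particular formulas it can be small, as the bound $(3r)^d$ in
Section~\ref{sec:degrees} shows. Our upper bounds use the recurrence diameter over all
simple paths, and we make no claim for the variant that counts only paths from initial
states. Finally, for general properties that do not ignore two propositions, we have
bounded the required precision from above but have not classified it.

\end{document}
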